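# SHORT PROOFS OF THE ESTIMATES ON THE EXTREME $q$-SINGULAR VALUES OF RANDOM MATRICES, WITH A CORRECTION IN THE TALL CASE

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lai and Liu stated five tail estimates for the largest and smallest $q$-singular values, $0<q\le1$, of matrices with i.i.d. pre-Gaussian entries. We give short, self-contained proofs of the four estimates for square matrices, with the necessary dependence of the constants made explicit. The fifth, for tall matrices, is false as stated, and we prove it with the correct order $m^{1/q}n^{1/2-1/q}$. One averaging argument with the Laplace distribution replaces nets, operator norm bounds and the analysis of compressible vectors. Except for the upper tail of the largest $q$-singular value, the i.i.d. entries need only have mean zero and variance one.

*2020 Mathematics Subject Classification.* Primary 60B20; Secondary 60G50.

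*Key words and phrases.* Random matrices, $q$-singular values, pre-Gaussian random variable, small ball probability.

## 1. Introduction

How close a random matrix is to being singular is a question that goes back to von Neumann and Goldstine'1947, [21]. The Gaussian case was settled in Edelman'1988, [3]. For more general entries, tall matrices were treated in Litvak, Pajor, Rudelson and Tomczak-Jaegermann'2005, [11]. For square matrices, the smallest singular value $s_n(A)$ was shown to be of order $n^{-1/2}$ in Rudelson and Vershynin'2008, [17], [18], under a fourth moment assumption. That assumption was removed in Rebrova and Tikhomirov'2018, [16] and Tatarko'2018, [20], whose results we quote for comparison only.

Throughout, $\xi$ is a real random variable with **mean 0 and variance 1**, and a *$\xi$-matrix* is a matrix whose entries are independent copies of $\xi$. Unless indicated otherwise, constants are positive and depend only on the law of $\xi$. The values of $C$ and $c$ may change from line to line.

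**Theorem 1.1** (cf. [16]). *For an $n\times n$ $\xi$-matrix $A$ and $\varepsilon>0$, $\ \mathbb P(s_n(A)\le\varepsilon n^{-1/2})\le C(\varepsilon+e^{-cn})$.*

**Theorem 1.2** (cf. [20]). *For an $n\times n$ $\xi$-matrix $A$ and $K>0$, $\ \mathbb P(s_n(A)>Kn^{-1/2})\le C(K^{-1/2}+n^{-1/2})$.*

Motivated by sparse recovery (cf. Foucart and Lai'2010, [5]), Lai and Liu'2015, [10] considered the same questions for $\|x\|_q=(\sum_j|x_j|^q)^{1/q}$ with $0<q\le1$. The largest and smallest $q$-singular values of an $m\times n$ matrix, $m\ge n$, are
$$
s_1^{(q)}(A)=\max_{x\ne0}\frac{\|Ax\|_q}{\|x\|_q},\qquad s_n^{(q)}(A)=\min_{x\ne0}\frac{\|Ax\|_q}{\|x\|_q}.
$$
They assumed that $\xi$ is *pre-Gaussian*, that is, $\mathbb E|\xi|^k\le k!\Lambda^k$ for some $\Lambda>0$ and all integers $k\ge1$.

The next five theorems carry the same numbers as their counterparts in [10]. Each holds for every $0<q\le1$. The first two concern the largest $q$-singular value.

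**Theorem 1.3** (Upper tail of the largest $q$-singular value). *If $\xi$ is pre-Gaussian and $A$ is an $m\times m$ $\xi$-matrix, then*
$$
\mathbb P\big(s_1^{(q)}(A)\ge6\Lambda m^{1/q}\big)\le e^{-m}.
$$

**Theorem 1.4** (Lower tail of the largest $q$-singular value). *There is a constant $\mu$ such that every $m\times m$ $\xi$-matrix $A$ satisfies*
$$
\mathbb P\big(s_1^{(q)}(A)\le(\mu m)^{1/q}\big)\le e^{-\mu^2m^2}.
$$

The probability bound in [10] is $c^m$. The coefficient of $m^{1/q}$ depends on $q$, as it does in the proof given there, although the statement in [10] omits this. Remark 4.1 shows that the dependence is necessary.

For tall matrices, [10, Theorems 1.5 and 5.1] assert a lower bound of order $m^{1/q}$ whenever $n\le\lambda m$. **This assertion is false.** The following theorem both refutes and replaces it.

**Theorem 1.5** (Smallest $q$-singular value, tall case). *There are constants $\mu,c$ and $\lambda\in(0,1)$ such that every $m\times n$ $\xi$-matrix $A$ with $n\le\lambda m$ satisfies*
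$$
\mathbb P\big(s_n^{(q)}(A)\le(\mu m)^{1/q}n^{1/2-1/q}\big)<e^{-cm}.\tag{1.1}
$$
*The order is optimal, since for all $m\ge n$,*
$$
\mathbb E\,s_n^{(q)}(A)\le m^{1/q}n^{1/2-1/q}.\tag{1.2}
$$

The substantial results are the two on the smallest $q$-singular value of a square matrix.

**Theorem 1.6** (Lower tail of the smallest $q$-singular value). *For an $n\times n$ $\xi$-matrix $A$ and $\gamma>0$,*
$$
\mathbb P\big(s_n^{(q)}(A)\le\gamma n^{-1/q}\big)\le C(\gamma+n^{-1/2}).
$$
*In particular, for each $\varepsilon>0$ this probability is less than $\varepsilon$ when $\gamma=\varepsilon/(3C)$ and $n\ge(3C/\varepsilon)^2$.*

The statement in [10] does not mention that $\gamma$ depends on $\varepsilon$ or that $n$ must be large. Gaussian matrices show that the first is necessary. Sign matrices, which are singular with positive probability for $n\ge2$, show that the second is necessary.

**Theorem 1.7** (Upper tail of the smallest $q$-singular value). *For an $n\times n$ $\xi$-matrix $A$ and $K>0$,*
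$$
\mathbb P\big(s_n^{(q)}(A)>Kn^{-1/2}\big)\le C/K^2.
$$
*If $C$ is allowed to depend on $q$, then $n^{-1/2}$ can be replaced by $n^{1/2-1/q}$.*

This implies the bound $C(\ln K)^\alpha K^{-\alpha}+c^n$, $K>e$, of [10], with $\alpha=2$. We do not address the conjecture [10, (1.11)].

The shortest earlier route to Theorem 1.6 that we know is the soft argument of [18, Sections 2 and 3], whose scheme [10] follows. It uses an operator norm bound, the Khinchine and Paley–Zygmund inequalities, nets on spheres, a union bound over supports, the approximation of compressible vectors by sparse ones, and the Berry–Esseen theorem. With only two moments, the norm bound has to be replaced by the covering theorem of [16] or the random rounding of Livshyts'2021, [12]. For Theorem 1.7, [10] also invokes [17], which rests on the theory of least common denominators.

None of these tools is needed for the five theorems above. Their common source is Lemma 2.2, which takes half a page and gives Theorems 1.5 and 1.7 in a few lines each. Theorem 1.6 takes two more short lemmas. Apart from elementary facts, we quote only Hoeffding's inequality. In Section 5.3, which is not used elsewhere, a second averaging argument improves $n^{-1/2}$ to $e^{-cn}$ in Theorem 1.6. This proves the finer estimate [10, Theorem 5.2] without its operator norm term, and it reproves Theorem 1.1.

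Several ideas are borrowed. Replacing a net by a random perturbation and a change of measure is the PAC-Bayesian method; see Audibert and Catoni'2011, [1] and, for smallest eigenvalues, Oliveira'2016, [15] and Mourtada'2022, [14]. These works and [12] are the closest precedents for the proof of Lemma 2.2. Its conclusion is of the type introduced in Kashin'1977, [8], and its use of bounded summands follows Koltchinskii and Mendelson'2015, [9]. The translation bound for the Laplace density is familiar from differential privacy (cf. [2]). Lemma 5.1 uses the method of Esseen'1966, [4], and Lemma 5.2 is a form of invertibility via distance, [18, Lemma 3.5]. Our contribution is to combine a Laplace perturbation with a truncated $\ell_1$-norm, so that one lemma serves all three estimates on the smallest $q$-singular value, for all $q$ at once.

Section 2 contains the main lemma, and Sections 3 to 6 treat the four tails in turn.

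## 2. Preliminaries

We write $a_j$ for the columns and $R_i$ for the rows of a matrix, and $R$ for a vector of independent copies of $\xi$. A *unit vector* is one with $\|x\|_2=1$. For $x\in\mathbb R^n$,
$$
\|x\|_2\le\|x\|_1\le\|x\|_q\le n^{1/q-1}\|x\|_1\le n^{1/q-1/2}\|x\|_2.\tag{2.1}
$$
Since $\|Ax\|_q^q\le\sum_j|x_j|^q\|a_j\|_q^q$, with equality at the coordinate vectors,
$$
s_1^{(q)}(A)=\max_j\|a_j\|_q.\tag{2.2}
$$
To treat all $q$ together, put
$$
N(y)=\sum_i\min(1,|y_i|).
$$
Then $N(y+y')\le N(y)+N(y')$, and $N(y)\le\|y\|_q^q$ for every $0<q\le1$.

Hoeffding's inequality [7] states that if $S$ is a sum of $m$ independent $[0,1]$-valued variables and $t>0$, then each of the events $S\ge\mathbb ES+tm$ and $S\le\mathbb ES-tm$ has probability at most $e^{-2t^2m}$.

Let $\psi(t)=1-|\mathbb Ee^{it\xi}|^2$. As $\psi(t)=t^2+o(t^2)$ near $0$, we can fix $\tau\in(0,1]$ with
$$
\psi(t)\ge t^2/2\qquad\text{for }|t|\le\tau.\tag{2.3}
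$$
Put $|x|_\xi=(\sum_j\psi(x_j))^{1/2}$, a variant of a quantity used in Tao and Vu'2008, [19]. By independence,
$$
|\mathbb Ee^{i\langle R,x\rangle}|=\prod_j(1-\psi(x_j))^{1/2}\le e^{-|x|_\xi^2/2}.\tag{2.4}
$$
For the rest of the paper we fix
$$
\mu=(1-e^{-\tau^2/4})/20,\qquad\delta=\mu^3/3.
$$

**Lemma 2.1.** *If $\|z\|_2\ge1$, then $\mathbb E\min(1,|\langle R,z\rangle|)\ge10\mu$.*

*Proof.* By monotonicity we may assume $\|z\|_2=1$. Then $|\tau z|_\xi^2\ge\tau^2/2$ by (2.3). Now put $s=\langle R,z\rangle$ in the inequality $2\min(1,|s|)\ge1-\cos\tau s$, take expectations and use (2.4). ∎

The idea of the main lemma is that a single bad vector forces a set of bad vectors of substantial measure, which Fubini's theorem shows to be unlikely.

**Lemma 2.2** (Main lemma). *Let $A$ be an $m\times n$ $\xi$-matrix with $n\le2m$. The probability that some unit vector $x$ satisfies*
$$
\|x\|_1\le\delta\sqrt{2m}\qquad\text{and}\qquad N(Ax)\le\mu m\tag{2.5}
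$$
*is at most $5e^{-\mu^2m}$.*

*Proof.* Let $\sigma=\mu/(2\sqrt m)$, and let $Z\in\mathbb R^n$ be independent of $A$ with density $f(z)=(2\sigma)^{-n}e^{-\|z\|_1/\sigma}$. Then $\mathbb E\langle R_i,Z\rangle^2=\mathbb E\|Z\|_2^2=2n\sigma^2\le\mu^2$. Write $\mathbb E_Z$ and $\mathbb P_Z$ for integration over $Z$ alone, and define
$$
Y_A=\mathbb E_ZN(AZ),\qquad S_A=\{z:\ \|z\|_2\ge1,\ N(Az)\le9\mu m\}.
$$
The variable $Y_A$ is a sum of $m$ independent $[0,1]$-valued variables, one for each row, with means at most $\mu$. By Hoeffding's inequality, $\mathbb P(Y_A>2\mu m)\le e^{-2\mu^2m}$.

For fixed $z$, Lemma 2.1 and Hoeffding's inequality give $\mathbb P(z\in S_A)\le e^{-2\mu^2m}$. Hence $\mathbb E\,\mathbb P_Z(Z\in S_A)\le e^{-2\mu^2m}$. By Markov's inequality, outside an event of probability at most $5e^{-\mu^2m}$ we therefore have both
$$
Y_A\le2\mu m\qquad\text{and}\qquad\mathbb P_Z(Z\in S_A)<\tfrac14e^{-\mu^2m}.\tag{2.6}
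$$

Fix $A$ satisfying (2.6), and suppose that a unit vector $x$ satisfies (2.5). By symmetry, $\langle x,Z\rangle\ge0$ with probability at least $1/2$. By Markov's inequality, $N(AZ)\le8\mu m$ with probability at least $3/4$. When both hold, $x+Z\in S_A$. Since $f(z-x)\le e^{\|x\|_1/\sigma}f(z)$ and $\|x\|_1/\sigma\le2\sqrt2\,\delta m/\mu\le\mu^2m$, we obtain
$$
\tfrac14\le\mathbb P_Z(x+Z\in S_A)\le e^{\mu^2m}\,\mathbb P_Z(Z\in S_A),
$$
which contradicts (2.6). ∎

Call a unit vector $u\in\mathbb R^n$ *spread* if $\|u\|_1\ge\delta\sqrt n$. For each $(n-1)\times n$ matrix $B$, choose a unit vector $u(B)\in\ker B$, measurably in $B$. Lemma 2.2 with $m=n-1$ gives the following.

**Corollary 2.3.** *If $n\ge2$ and $B$ is an $(n-1)\times n$ $\xi$-matrix, then $u(B)$ is spread with probability at least $1-5e^{-\mu^2(n-1)}$.*

## 3. The upper tail of the largest $q$-singular value

This is the only theorem that needs the pre-Gaussian assumption.

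*Proof of Theorem 1.3.* Expanding the exponential gives $\mathbb Ee^{|\xi|/(2\Lambda)}\le\sum_{k\ge0}2^{-k}=2$. By (2.2), (2.1) and Markov's inequality,
$$
\mathbb P\big(s_1^{(q)}(A)\ge6\Lambda m^{1/q}\big)\le m\,\mathbb P(\|a_1\|_1\ge6\Lambda m)\le m2^me^{-3m}\le e^{-m}.\qquad∎
$$

## 4. The lower tail of the largest $q$-singular value

*Proof of Theorem 1.4.* If $s_1^{(q)}(A)\le(\mu m)^{1/q}$, then $\sum_jN(a_j)\le\mu m^2$ by (2.2). The left side is a sum of $m^2$ independent $[0,1]$-valued variables, each with mean at least $10\mu$ by Lemma 2.1. Hoeffding's inequality finishes the proof. ∎

*Remark 4.1.* Let $\xi$ be pre-Gaussian with $\mathbb P(\xi\ne0)<b<1$. With probability tending to $1$, every column has at most $bm$ nonzero entries and $\ell_1$-norm at most $6\Lambda m$. Then (2.1) and (2.2) give $s_1^{(q)}(A)\le6\Lambda b^{1/q-1}m^{1/q}$. Since $b^{1/q-1}\to0$ as $q\to0$, the coefficient of $m^{1/q}$ in Theorem 1.4 cannot be independent of $q$.

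## 5. The lower tail of the smallest $q$-singular value

### 5.1. Tall matrices

*Proof of Theorem 1.5.* Take $\lambda=\delta^2$. Every unit vector has $\|x\|_1\le\sqrt n\le\delta\sqrt m$. So by Lemma 2.2, outside an event of probability at most $5e^{-\mu^2m}$, all unit vectors satisfy
$$
\|Ax\|_q\ge N(Ax)^{1/q}>(\mu m)^{1/q}\ge(\mu m)^{1/q}n^{1/2-1/q}\|x\|_q.
$$
As $m\ge1/\lambda=9\mu^{-6}$, we have $5e^{-\mu^2m}<e^{-\mu^2m/2}$. This proves (1.1).

For (1.2), take $x=(1,\dots,1)^T$. Then $\|x\|_q=n^{1/q}$, and each coordinate of $Ax$ has second moment $n$. Hence $\mathbb E\|Ax\|_q\le m^{1/q-1}\mathbb E\|Ax\|_1\le m^{1/q}\sqrt n$. ∎

*Remark 5.1.* Fix any $\varepsilon>0$ and $\lambda\in(0,1)$, and let $n=\lfloor\lambda m\rfloor\to\infty$. By (1.2),
$$
\mathbb P\big(s_n^{(q)}(A)<\varepsilon m^{1/q}\big)\ge1-\varepsilon^{-1}n^{1/2-1/q}\to1,
$$
whereas [10, Theorem 5.1] claims exponential decay. The error lies in [10, Lemma 5.3], whose constant is not uniform on the sphere $\|v\|_q=1$. On that sphere the variance $\|v\|_2^2$ of $(Av)_i$ can be as small as $n^{1-2/q}$.

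### 5.2. Square matrices

Let $n\ge2$, let $B$ be an $(n-1)\times n$ $\xi$-matrix independent of $R$, and put
$$
p(\varepsilon)=\mathbb P\big(|\langle R,u(B)\rangle|\le\varepsilon\big).
$$
We first estimate $p$ and then reduce Theorem 1.6 to this estimate.

**Lemma 5.1** (Small ball estimate). *For all $\varepsilon>0$, $\ p(\varepsilon)\le C(\varepsilon+n^{-1/2})$.*

*Proof.* The function $h(s)=\int_0^1(1-t)^2\cos(ts)\,dt=2(s-\sin s)/s^3$ is continuous and positive on $\mathbb R$, and $s^2h(s)\to2$ as $|s|\to\infty$. Thus $(1+s^2)^{-1}\le Ch(s)$, and (2.4) gives, for every $z\in\mathbb R^n$,
$$
\rho(z):=\mathbb E\frac1{1+\langle R,z\rangle^2}\le C\int_0^1e^{-|tz|_\xi^2/2}\,dt.\tag{5.1}
$$
In particular, for a fixed vector $u$,
$$
\mathbb P(|\langle R,u\rangle|\le\varepsilon)\le2\rho(u/\varepsilon)\le C\varepsilon\int_0^{1/\varepsilon}e^{-|\theta u|_\xi^2/2}\,d\theta.\tag{5.2}
$$

Let $u$ be spread and $I=\{j:|u_j|\le2/(\delta\sqrt n)\}$. Then $\sum_{j\notin I}|u_j|\le\frac12\delta\sqrt n\sum_ju_j^2=\frac12\delta\sqrt n$. So $\sum_{j\in I}|u_j|\ge\frac12\delta\sqrt n$, and $\sum_{j\in I}u_j^2\ge\delta^2/4$ by the Cauchy–Schwarz inequality. With $\beta=\tau\delta/2$, (2.3) now yields
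$$
|\theta u|_\xi^2\ge\delta^2\theta^2/8\qquad\text{for }0\le\theta\le\beta\sqrt n.\tag{5.3}
$$
Hence (5.2) is at most $C\varepsilon$ when $u$ is spread and $\varepsilon\ge1/(\beta\sqrt n)$. Conditioning on $B$ and using Corollary 2.3 proves the lemma for these $\varepsilon$. Smaller $\varepsilon$ follow by monotonicity. ∎

**Lemma 5.2** (Invertibility via distance). *For an $n\times n$ $\xi$-matrix $A$ and $0<\gamma\le\mu$,*
$$
\mathbb P\big(s_n^{(q)}(A)\le\gamma n^{-1/q}\big)\le\mathbb P\big(s_n(A)\le\gamma n^{-1/2}\big)\le4\delta^{-2}p(2\gamma/\delta)+5e^{-\mu^2n}.
$$

*Proof.* The first inequality holds because $s_n^{(q)}(A)\ge n^{1/2-1/q}s_n(A)$ by (2.1).

Let $B_j$ be $A^T$ with its $j$-th row deleted. Put $d_j=|\langle a_j,u(B_j)\rangle|$ and $J=\{j:d_j\le2\gamma/\delta\}$. Since $\mathbb E|J|=np(2\gamma/\delta)$, we have $|J|\le\delta^2n/4$ outside an event of probability at most $4\delta^{-2}p(2\gamma/\delta)$.

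Suppose that $|J|\le\delta^2n/4$ and that $\|Ax\|_2\le\gamma n^{-1/2}$ for a unit vector $x$. As $u(B_j)$ is orthogonal to every column other than $a_j$,
$$
|x_j|\,d_j=|\langle Ax,u(B_j)\rangle|\le\gamma n^{-1/2}.
$$
Thus $|x_j|\le\delta/(2\sqrt n)$ for $j\notin J$, and
$$
\|x\|_1\le\sqrt{|J|}+\tfrac12\delta\sqrt n\le\delta\sqrt n,\qquad N(Ax)\le\|Ax\|_1\le\gamma\le\mu n.
$$
By Lemma 2.2, such a vector exists with probability at most $5e^{-\mu^2n}$. ∎

*Proof of Theorem 1.6.* Combine Lemmas 5.1 and 5.2. The cases $n=1$ and $\gamma>\mu$ are covered by enlarging $C$. ∎

### 5.3. An exponentially small error term

This subsection is not needed for Theorems 1.3–1.7. It proves the following form of [10, Theorem 5.2].

**Theorem 5.1.** *For an $n\times n$ $\xi$-matrix $A$, $0<q\le1$ and $\gamma>0$,*
$$
\mathbb P\big(s_n^{(q)}(A)\le\gamma n^{-1/q}\big)\le\mathbb P\big(s_n(A)\le\gamma n^{-1/2}\big)\le C(\gamma+e^{-cn}).
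$$

We need a substitute for (5.3) up to exponentially large $\theta$. As in [18], we look at the first scale where it fails. That scale is a relative of the randomized least common denominator of Livshyts, Tikhomirov and Vershynin'2021, [13]. Those papers discretize its level sets, whereas we integrate over them. An integral of a product of one-row kernels also appears, for a different purpose, in He and Cheng'2026, [6].

If $\xi'$ is an independent copy of $\xi$, then $\psi(t)=2\,\mathbb E\sin^2(t(\xi-\xi')/2)$. The bounds $|\sin(a+b)|\le|\sin a|+|\sin b|$ and $|\sin a|\le|a|$, together with Minkowski's inequality, give
$$
|x\pm y|_\xi\le|x|_\xi+|y|_\xi,\qquad|y|_\xi\le\|y\|_2.\tag{5.4}
$$

**Lemma 5.3** (Volume estimate). *There is a constant $C_1$ such that for all $\alpha>0$ and $k\ge\beta\sqrt n$, the set*
$$
V_k=\{z\in\mathbb R^n:\ \|z\|_2\le k,\ |z|_\xi\le2\alpha\sqrt n\}
$$
*has volume at most $(C_1\alpha k/\sqrt n)^n$.*

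*Proof.* Put $r=k/\sqrt n\ge\beta$. On $V_k$ we have $\sum_j\big(z_j^2/r^2+\psi(z_j)/(4\alpha^2)\big)\le2n$. Therefore
$$
\operatorname{Vol}(V_k)^{1/n}\le e^2\int_{\mathbb R}e^{-t^2/r^2}e^{-\psi(t)/(4\alpha^2)}\,dt.
$$
Let $I$ be a closed interval of length $\tau$, and let $t_0$ minimize $\psi$ on $I$. By (2.3) and (5.4), $(t-t_0)^2/2\le\psi(t-t_0)\le4\psi(t)$ for $t\in I$. Hence $\int_Ie^{-\psi(t)/(4\alpha^2)}dt\le\sqrt{32\pi}\,\alpha\le11\alpha$. Summing over the intervals $[l\tau,(l+1)\tau]$, $l\in\mathbb Z$, bounds the integral over $\mathbb R$ by
$$
22\alpha\sum_{l\ge0}e^{-l^2\tau^2/r^2}\le22\alpha(1+r/\tau)\le22(\beta^{-1}+\tau^{-1})\,\alpha r.\qquad∎
$$

**Lemma 5.4.** *There is a constant $\alpha\in(0,1]$ such that, with probability at least $1-Ce^{-cn}$, the vector $u=u(B)$ satisfies*
$$
|\theta u|_\xi^2\ge\min(\delta^2\theta^2/8,\ \alpha^2n)\qquad\text{for }0\le\theta\le M:=e^{\alpha^2n/4}.\tag{5.5}
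$$

*Proof.* We choose $\alpha$ at the end, independently of $n$. By enlarging $C$ in the statement, we may assume $\beta\sqrt n\ge2$ and $\alpha\sqrt n\ge1$. Let $\mathcal E$ be the event that $u$ is spread and $|\theta u|_\xi\le\alpha\sqrt n$ for some $\theta\in[\beta\sqrt n,M]$. By Corollary 2.3 and (5.3), it suffices to bound $\mathbb P(\mathcal E)$.

On $\mathcal E$, let $D$ be the least such $\theta$, so that the inequality in (5.5) holds for $0\le\theta<D$. Put $x=Du$ and $k=\lceil D\rceil+1\le2D$, and let $Q=[-n^{-1/2},n^{-1/2}]^n$.

Every $z\in x+Q$ has $\|z-x\|_2\le1$. By (5.4), it follows that $z\in V_k$ and $|tz|_\xi^2\ge\frac12|tx|_\xi^2-1$ for $0\le t\le1$. Since $e^{-\alpha^2n/4}=1/M\le1/D$, (5.1) gives
$$
\rho(z)\le C\int_0^1\big(e^{-\delta^2D^2t^2/32}+e^{-\alpha^2n/4}\big)\,dt\le L/k,
$$
where the constant $L\ge1$ does not depend on $\alpha$. Thus on $\mathcal E$ the cube $x+Q$ lies in one of the deterministic sets
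$$
W_k=\{z\in V_k:\ \rho(z)\le L/k\},\qquad k\in\mathbb Z\cap[\beta\sqrt n,2M].
$$

Let $R_1,\dots,R_{n-1}$ be the rows of $B$. Summing over this range of $k$, define
$$
X=\sum_k\int_{W_k}\prod_{i=1}^{n-1}\frac1{1+\langle R_i,z\rangle^2}\,dz,\qquad H=\prod_{i=1}^{n-1}\Big(1+\frac{\|R_i\|_2^2}n\Big).
$$
By independence, $\mathbb EH=2^{n-1}$. By independence and Lemma 5.3,
$$
\mathbb EX=\sum_k\int_{W_k}\rho(z)^{n-1}dz\le\sum_k\Big(\frac Lk\Big)^{n-1}\Big(\frac{C_1\alpha k}{\sqrt n}\Big)^n\le4M^2\Big(\frac{C_1L\alpha}{\sqrt n}\Big)^n.
$$

For a lower bound, let $y$ be uniform on $Q$, so that $\mathbb E_y\langle R_i,y\rangle^2\le\|R_i\|_2^2/n$. On $\mathcal E$, restrict the integration to $x+Q$ and use $Bx=0$. Jensen's inequality, applied to the exponential and then to the logarithm, gives
$$
X\ge\operatorname{Vol}(Q)\exp\Big(-\sum_i\mathbb E_y\ln\big(1+\langle R_i,y\rangle^2\big)\Big)\ge\frac{(2/\sqrt n)^n}H.
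$$
So $\mathcal E$ implies that $H>4^n$ or $X\ge(2\sqrt n)^{-n}$. By Markov's inequality,
$$
\mathbb P(\mathcal E)\le2^{-n}+4M^2(2C_1L\alpha)^n.
$$
Take $\alpha=\min\{1,(2eC_1L)^{-1}\}$. Since $M^2\le e^{n/2}$, we get $\mathbb P(\mathcal E)\le2^{-n}+4e^{-n/2}$. ∎

*Proof of Theorem 5.1.* If (5.5) holds and $\varepsilon\ge1/M$, the integral in (5.2) is at most
$$
\int_0^\infty e^{-\delta^2\theta^2/16}d\theta+Me^{-\alpha^2n/2}\le C.
$$
Lemma 5.4 and monotonicity therefore give $p(\varepsilon)\le C(\varepsilon+e^{-cn})$ for all $\varepsilon>0$. Now apply Lemma 5.2. Its first inequality holds for all $n$ and $\gamma$, and enlarging $C$ covers the cases $n=1$ and $\gamma>\mu$. ∎

## 6. The upper tail of the smallest $q$-singular value

Here Corollary 2.3 and a single test vector suffice. We do not need to know that $A$ is invertible.

*Proof of Theorem 1.7.* For $n=1$ the claim is Chebyshev's inequality. For $n\ge2$, let $B$ consist of the first $n-1$ rows of $A$, and let $u=u(B)$. The first $n-1$ coordinates of $Au$ vanish, so
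$$
s_n^{(q)}(A)\le|\langle R_n,u\rangle|/\|u\|_q.
$$
Given $B$, the numerator has second moment $1$. Since $\|u\|_q\ge\|u\|_1\ge1$, Corollary 2.3 yields
$$
\mathbb E\,s_n^{(q)}(A)^2\le\mathbb E\|u\|_q^{-2}\le\frac1{\delta^2n}+5e^{-\mu^2(n-1)}\le\frac Cn.
$$
Markov's inequality proves the first assertion.

For the second, Hölder's inequality gives $\|u\|_1^{2-q}\le\|u\|_q^q\|u\|_2^{2-2q}=\|u\|_q^q$. A spread vector therefore has $\|u\|_q^{-2}\le(\delta^2n)^{1-2/q}$. The same computation now gives $\mathbb E\,s_n^{(q)}(A)^2\le C_qn^{1-2/q}$, and Markov's inequality applies again. ∎
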